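# REPLAY-COUNT THRESHOLDS: SHARP DISCREPANCY TOLERANCE AND ORDER-FREE RETENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In constant-step online logistic regression, two replay schedules whose cumulative counts differ by at most one can have opposite retention outcomes. We determine when counts nevertheless decide retention. Suppose rare examples are replayed at a large, slowly growing nominal rate $\rho$ per unit of log time. For every finite separable dataset that needs replay, every step size, and arbitrary update order, the largest count discrepancy that guarantees eventual retention has order $\rho\log\rho$. For almost every such dataset it is $(1+o(1))\rho\log\rho/\Lambda$, where $\Lambda$ depends only on the support vectors. We characterize $\Lambda$ variationally and evaluate it when there is one rare support vector and no two support vectors are positively correlated. The same threshold identifies a critical budget. With $\exp(a\sqrt{\log n})$ replays in $n$ steps, counts known within a factor $K$ guarantee retention if $a^2>2\Lambda\log K$, and do not if $a^2<2\Lambda\log K$. The results concern the signs of training margins at late times.

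## 1 INTRODUCTION

How accurately must replay counts be known before they decide whether an example is retained? Anonymous (2026) shows that an error of one update can be too much: for an interfering pair, two schedules with the same logarithmic budget and prefix counts within one of each other have opposite outcomes. That construction uses a budget tuned to the data and step size. It leaves open whether counts become informative at larger budgets, and how much error they can then absorb.

Our main result is a sharp answer. Let $f(n)$ be the nominal number of replays of each rare example by step $n$, and let $\rho=nf'(n)$. Allow the actual counts to lie anywhere between $f(n)$ and $f(n\rho^\theta)$, and require only that common examples have positive frequency. For almost every dataset that needs replay, there is a constant $\Lambda$ such that, once $\rho$ is large, all these schedules retain every example if $\theta<1/\Lambda$. If $\theta>1/\Lambda$, one of them forgets infinitely often from every initialization. The constant depends on neither the step size nor $f$.

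The scale has a simple explanation. Replay at rate $\rho$ holds a rare margin near $\log\rho$. A count discrepancy $D$ permits a pause of length $D/\rho$ in log time, and the margin lost is proportional to that length. The two balance at $D\asymp\rho\log\rho$. This tolerance becomes comparable to the whole budget when $\log f(n)\asymp\sqrt{\log n}$. Above that budget, the order of magnitude of the counts guarantees retention. Below it, even their exact leading term does not.

The difficulty is that counts say almost nothing about order. Different examples may be paused at different times, and either common or rare updates may arrive in long runs. There is no fixed return map to iterate. We first prove a margin bound valid in every order. We then identify the scaling limits of admissible schedules and show that any loss of margin in such a limit can be reproduced by an actual schedule.

**Relation to prior work.** The model, the retention criterion, and the count obstruction come from Anonymous (2026, Theorem 4 and Corollary 5), as does the idea of centering the iterates along a direction with zero rare margin. That paper's guarantees concern bursts of fixed size, under step-size restrictions, on a pair or on orthogonal common examples with one rare example. For a pair with constant $\rho$ and $\eta Q<8$, its Proposition 1 and its logarithmic bound on the burst response already imply the forgetting half of our threshold. The matching guarantee over all schedules, the treatment of general datasets, and the critical budget are the contributions here.

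Soudry et al. (2018) establish the max-margin bias of gradient descent, and Wu et al. (2023) treat full-batch descent at any constant step size. Nacson et al. (2019, Theorems 1–2) allow adversarial order within epochs, with small steps and one visit per example per epoch. Jung et al. (2025, Theorems 3.1–3.2) treat cyclic task visits of fixed length, with a step bound that shrinks with that length. Every example has positive frequency in these results. Dai et al. (2026) separate replay frequency from replay gaps, proving gap bounds for a scheduler and measuring its effect on learning experimentally.

Evron et al. (2023, Theorem 3.1) connect weakly regularized continual classification with sequential projections. Our limiting paths are related to that picture, to the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954), and to the sweeping process of Moreau (1977). Bounding total movement by the distance to a strictly feasible comparator is a classical device from that literature and from perceptron analysis.

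## 2 MODEL

Let $z_1,\dots,z_M\in\mathbb R^d$ be signed examples with $\|z_i\|\le Z$ and $z_i\cdot v\ge\gamma>0$ for a unit vector $v$. A schedule $(i_n)$ and any fixed $\eta>0$ generate

$$w_n=w_{n-1}+g_nz_{i_n},\qquad g_n=\frac{\eta}{1+\exp(z_{i_n}\cdot w_{n-1})}.\tag{1}$$

Call $g_n$ the *response*. Write $m_i(n)=z_i\cdot w_n$, and let $N_i(n)$ and $X_i(n)$ be the number of visits to example $i$ and their total response through step $n$. A run *retains* if all margins are positive at all sufficiently late times. It *forgets* if some rare margin is negative infinitely often.

**Count constraints.** Partition the examples into nonempty sets $\mathcal C$ (common) and $\mathcal R$ (rare), and fix $0<p<1/|\mathcal C|$. Put $s=\log n$. A *profile* is a budget $f(n)=F(s)$, with $F\in C^2$, such that for large $s$

$$\rho=F'>1,\qquad \ell=\log\rho\ \text{ is nondecreasing},\qquad \ell'(s)\to0.$$

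Let $\rho_\infty=\lim\rho\in(1,\infty]$. Examples are $\rho\log n$ with constant $\rho>1$, $(\log n)^k$ with $k>1$, and $\exp(a(\log n)^\beta)$ with $a>0$ and $0<\beta<1$. For $\theta>0$, a *$\theta$-schedule* is any schedule that eventually satisfies

$$N_i(n)\ge pn\quad(i\in\mathcal C),\qquad F(s)\le N_j(n)\le F\big(s+\theta\ell(s)\big)\quad(j\in\mathcal R).\tag{2}$$

The upper bound equals $f(n\rho^\theta)$. No other restriction is placed on the order of updates.

**Geometry.** Let $\hat w$ be the minimum-norm vector with $z_i\cdot\hat w\ge1$ on $\mathcal C$. The data *need replay* if $z_j\cdot\hat w<0$ for some rare $j$. Define

$$w^*=\arg\min\{\|w\|^2:\ z_i\cdot w\ge1\ (i\in\mathcal C),\ \ z_j\cdot w\ge0\ (j\in\mathcal R)\}.\tag{3}$$

The tight constraints form the set $S$ of *support vectors*. A *multiplier* is a vector $\xi\ge0$ supported on $S$ with $w^*=\sum_i\xi_iz_i$. Multipliers exist by the KKT conditions, and separability makes their set compact. Let $\lambda$ be the minimum of $\sum_{j\in\mathcal R}\xi_j$ over that set.

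The data are *nondegenerate* if the support vectors are linearly independent and $\xi_i>0$ on $S$. This holds for Lebesgue-almost every separable dataset (Appendix E).

## 3 A COUNT GUARANTEE FOR EVERY SEPARABLE DATASET

The band (2) has the correct width, up to a constant in $\theta$, without any nondegeneracy assumption.

**Theorem 1 (Order of the tolerance).** *For every $\theta>0$ there is $\rho_0$ such that the following hold for every profile with $\rho_\infty\ge\rho_0$.*

*(a) If $\theta<\gamma^4/(4Z^4)$, every $\theta$-schedule retains from every initialization. The same holds for any $\theta$ if $z_j\cdot\hat w>0$ for all rare $j$.*

*(b) If the data need replay, then $\lambda>0$. If also $\theta>2/(\gamma^2\lambda)$, some $\theta$-schedule forgets from every initialization.*

Here and below, $\rho_0$ may depend on the data, $\eta$, $p$, and $\theta$. The condition on $\rho_\infty$ is automatic when $f(n)/\log n\to\infty$. Part (a) shows in particular that $O(\log n)$ replays suffice for every finite separable dataset at every step size.

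## 4 A SHARP THRESHOLD FOR NONDEGENERATE DATA

Assume nondegeneracy. Let $G$ be the Gram matrix of $S$, and let $\mathbf 1_{\mathcal C},\mathbf 1_{\mathcal R}\in\mathbb R^S$ be indicator vectors. Then $G\xi=\mathbf 1_{\mathcal C}$.

A *relaxation path* is a continuous map $u\mapsto(t(u),x(u))\in\mathbb R\times\mathbb R^S$, defined for all real $u$ and nondecreasing in each coordinate. Its *clock* $t$ must have range $\mathbb R$, and its *deficit*

$$\delta=t\mathbf 1_{\mathcal C}-Gx$$

must be bounded and satisfy two rules:

- **(R1)** On any interval where $\delta_i<0$, the coordinate $x_i$ is constant.
- **(R2)** On any interval where $\delta_i>0$, the clock is constant if $i$ is common, and increases by at most one if $i$ is rare.

Thus an example can push only when its deficit is nonnegative. Common deficits are cleared immediately, and each rare deficit is cleared at least once per unit of clock time. Set

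$$\Lambda=\sup\{\delta_j(u):\ (t,x)\text{ a relaxation path},\ j\in S\cap\mathcal R,\ u\in\mathbb R\}.\tag{4}$$

This number depends only on $G$ and on which support vectors are rare.

**Theorem 2 (Sharp count threshold).** *Suppose the data are nondegenerate and need replay. Then*

$$0<\gamma^2\lambda/2\le\Lambda\le4Z^4/\gamma^4.$$

*For every positive $\theta\ne1/\Lambda$ there is $\rho_0$ such that the following hold for every profile with $\rho_\infty\ge\rho_0$.*

*(a) If $\theta<1/\Lambda$, every $\theta$-schedule retains from every initialization.*

*(b) If $\theta>1/\Lambda$, some $\theta$-schedule forgets from every initialization.*

The bands are nested, so above the threshold both outcomes occur under the same count constraints.

**Proof mechanism.** Measure common margins from $\log n$ and rare margins from $\log\rho$. Divide these deviations, the cumulative responses, and log time by $\theta\log\rho$. Above its level, an example has exponentially small total response, which gives (R1). Below its level, its required visits would produce an exponentially large response, which gives (R2). For the converse, we convert a segment of a relaxation path into prescribed numbers of visits. The distance between the resulting iterates and the path dissipates, whatever the starting state. Appendices C and D give these arguments.

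**Proposition 3 (Explicit constant).** *Suppose the data are nondegenerate, $S$ contains exactly one rare example $z_*$, and distinct support vectors have nonpositive inner products. Then*

$$\Lambda=\lambda\|z_*\|^2.\tag{5}$$

*These hypotheses hold for every nondegenerate planar dataset that needs replay.*

The proposition also covers both families of Anonymous (2026). For common examples $a_ie_i$ and rare example $(-b_1,\dots,-b_k,c)$, with all parameters positive, it gives

$$\Lambda=\frac{c^2+\sum_ib_i^2}{c^2}\sum_i\frac{b_i}{a_i},$$

which is $Q_*\kappa_*$ in that paper's notation. For the pair $(1,0),(-1,1)$, we get $\Lambda=2$.

With several rare support vectors, changing their order can do additional damage. Let $G$ be the $3\times3$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$, and let only example 1 be common. Then $\xi=(\frac34,\frac12,\frac14)$, so the analogue $\max_{j\in\mathcal R}\xi_j\|z_j\|^2$ of (5) equals one. Let move $i$ increase $x_i$ until $\delta_i=0$. Let move $\mathrm W$ increase $t$ by one and $x_1$ by one half, at proportional speeds. Repeating the deficit cycle

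$$(0,\tfrac65,0)\xrightarrow{2,\,1}(0,\tfrac3{10},\tfrac35)\xrightarrow{\mathrm W}(0,\tfrac45,\tfrac35)\xrightarrow{2,\,3,\,1}(0,\tfrac7{10},0)\xrightarrow{\mathrm W}(0,\tfrac65,0)$$

gives a relaxation path. Hence $\Lambda\ge6/5$.

## 5 COUNT DISCREPANCY AND THE CRITICAL BUDGET

In this section the data need replay, and common counts satisfy (2). A condition on rare counts is *safe* if every schedule eventually satisfying it retains from every initialization. It is *unsafe* if some such schedule forgets from every initialization. Statements involving $\Lambda$ assume nondegeneracy.

**Corollary 4 (Additive tolerance).** *Fix $a>0$. For profiles with $\ell\ell'\to0$ and sufficiently large $\rho_\infty$, the condition*

$$0\le N_j(n)-f(n)\le a\,\rho\log\rho\qquad(j\in\mathcal R)$$

*is safe if $a<1/\Lambda$ and unsafe if $a>1/\Lambda$. Without nondegeneracy, it is safe if $a<\gamma^4/(4Z^4)$ and unsafe if $a>2/(\gamma^2\lambda)$.*

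*Proof.* Monotonicity of $\ell$ gives $0\le\ell(s+\theta\ell(s))-\ell(s)\le\theta\sup_{s'\ge s}\ell(s')\ell'(s')\to0$. Therefore $F(s+\theta\ell)-F(s)=(\theta+o(1))\rho\log\rho$. Apply Theorem 1 or 2 with $\theta$ strictly between $a$ and the relevant constant. □

**Corollary 5 (Critical budget).** *For $f(n)=\exp(a\sqrt{\log n})$ and $K>1$, the condition $f\le N_j\le Kf$ is safe if*

$$a^2>2\Lambda\log K,\tag{6}$$

*and unsafe under the reverse strict inequality.*

*For $f(n)=\exp((\log n)^\beta)$, with or without nondegeneracy, $N_j=\Theta(f)$ is safe when $\frac12<\beta<1$, while even $N_j=(1+o(1))f$ is unsafe when $0<\beta<\frac12$.*

*Proof.* In the first case $\ell\sim a\sqrt s$, so $F(s+\theta\ell)/F(s)\to e^{\theta a^2/2}$. Apply Theorem 2 with $\theta$ between $2\log K/a^2$ and $1/\Lambda$.

In the second case, the logarithm of the same ratio is asymptotic to $\beta\theta s^{2\beta-1}$. For every $\theta>0$ it tends to infinity if $\beta>\frac12$ and to zero if $\beta<\frac12$. Apply Theorem 1(a) to a constant multiple of $F$, or Theorem 1(b) to $F$, respectively. □

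*Table 1: Critical uncertainty in the rare counts. Additive entries are leading-order values; the first is for large constant $\rho$.*

| Budget $f(n)$ | Critical uncertainty |
|---|---|
| $\rho\log n$ | additive, $\rho\log\rho/\Lambda$ |
| $(\log n)^k$, $k>1$ | additive, $k(k-1)(\log n)^{k-1}\log\log n/\Lambda$ |
| $\exp(a\sqrt{\log n})$ | a factor $\exp(a^2/(2\Lambda))$ |
| $\exp((\log n)^\beta)$, $\frac12<\beta<1$ | larger than every constant factor |

## 6 AN ORDER-FREE MARGIN BOUND

The preceding results rest on an estimate that makes no distinction between common and rare examples. Divide time into rounds $(T_k,T_{k+1}]$, and let $\nu_{i,k}$ count the visits to example $i$ in round $k$.

**Theorem 6 (Margins from round counts).** *There is $C=C(M,Z,\gamma,\eta)$ with the following property. Let $\Delta_k\ge1$ be nondecreasing, and suppose that for all $i$ and all large $k$,*

$$\nu_{i,k}\ge C\Delta_k,\qquad \nu_{i,k+1}\le e^{\Delta_k}\nu_{i,k}.$$

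*Then, from every initialization and for all sufficiently large $k$, the total response in round $k$ is at most $C\Delta_k$, and*

$$m_i(n)\ge\log\nu_{i,k}-4(Z/\gamma)^4\Delta_k-C\qquad(T_k\le n\le T_{k+1}).\tag{7}$$

**Proof mechanism.** We use a potential that bounds the response still available before all margins reach the levels $\log\nu_{i,k}$. It is comparable to the largest shortfall and falls by the response spent. A large shortfall forces a large response in the round, either through its own example or through the updates that repair it. Raising the levels between rounds costs only $O(\Delta_k)$. Appendix A gives the details.

## 7 INTERPRETATION AND LIMITS

**What counts can certify.** Among profiles, the bounded-discrepancy obstruction is confined to logarithmic budgets. If $f(n)/\log n\to\infty$, Theorem 1(a), applied to $F$ minus a constant, shows that $N_j=f+O(1)$ is safe. A weaker obstruction persists much longer: the leading term of the count fails to decide retention for every budget $\exp((\log n)^\beta)$ with $\beta<\frac12$.

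**Scope of the threshold.** We do not decide equality in Theorem 2, or the boundary case $\min_{j\in\mathcal R}z_j\cdot\hat w=0$ for large $\theta$. For constant $\rho$, sharpness is asymptotic as $\rho\to\infty$. For degenerate data, the threshold is located only between the constants of Theorem 1. Outside Proposition 3, formula (4) characterizes $\Lambda$, but we give no algorithm for evaluating it. The time at which retention begins depends on the initialization, and no claim is made about test error.

## REFERENCES

S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

Anonymous. Replay-gap thresholds: Sharp burst guarantees and coupled retention. Manuscript under review for ICLR 2027, 2026.

C. Dai, N. Roongjirarat, and F. Ye. Beyond class marginals: Bounding rehearsal gaps without freezing class co-occurrence. arXiv:2609.25735, 2026.

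I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, and D. Soudry. Continual learning in linear classification on separable data. In *ICML*, 2023.

H. Jung, H. Cho, and C. Yun. Convergence and implicit bias of gradient descent on continual linear classification. In *ICLR*, 2025.

J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, 26, 1977.

T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

M. S. Nacson, N. Srebro, and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. In *AISTATS*, 2019.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

J. Wu, V. Braverman, and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. In *NeurIPS*, 2023.

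**Proof dependencies.** Appendix A proves Theorem 6. Appendix B derives estimates for all $\theta$-schedules and proves Theorem 1. Appendices C and D use those estimates for the two halves of Theorem 2. Appendix E proves Proposition 3 and genericity.

## A PROOF OF THE ORDER-FREE BOUND

### A.1 A potential for the remaining response

Put $A_0=\eta e^{\eta Z^2}$ and $A=MA_0$. A step at margin $m$ has response $g\le\eta e^{-m}$. Since $y^+\le e^y$,

$$g\,(m+\eta Z^2-b)^+\le A_0e^{-b}\qquad\text{for every }b\in\mathbb R.\tag{8}$$

For levels $b\in\mathbb R^M$, define

$$V_b(w)=\max_i(b_i-z_i\cdot w)^+,$$

$$\Psi_b(w)=\inf\Big\{\frac{\|w-\bar w\|^2}{2r}:\ r\ge1,\ \ z_i\cdot\bar w\ge b_i+r\ \text{ for all }i\Big\}.$$

We need three properties. First,

$$2V_b/Z^2\le\Psi_b\le2(V_b+1)/\gamma^2.\tag{9}$$

If $V_b>0$, every admissible pair has $\|w-\bar w\|\ge(V_b+r)/Z$, and $(V_b+r)^2\ge4V_br$ gives the lower bound. For the upper bound, take $r=V_b+1$ and $\bar w=w+(2V_b+1)v/\gamma$.

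Second, if $b_i'\le b_i+\Delta$ for all $i$, with $\Delta>0$, then

$$\Psi_{b'}\le\Psi_b+2\Delta/\gamma^2.\tag{10}$$

To see this, replace $(\bar w,r)$ by $(\bar w+2\Delta v/\gamma,\ r+\Delta)$ and use $\|y+y'\|^2/(r+\Delta)\le\|y\|^2/r+\|y'\|^2/\Delta$.

Third, consider a stretch of steps that visits each $i$ at most $e^{b_i}$ times and has total response $\Gamma$. Then

$$\Psi_b(w_{\rm end})\le\Psi_b(w_{\rm start})-\Gamma+A.\tag{11}$$

Indeed, for an admissible pair, (8) shows that a step on $i$ changes $\frac12\|w-\bar w\|^2$ by

$$g(m-z_i\cdot\bar w)+\tfrac12g^2\|z_i\|^2\le-gr+A_0e^{-b_i}.\tag{12}$$

Sum, divide by $r\ge1$, and take the infimum. Inequality (12) itself also holds for $r=0$.

### A.2 Progress in one round

Take $b_i=\log\nu_{i,k}$. Let $V_k$ and $\psi_k$ be the values of $V_b$ and $\Psi_b$ at time $T_k$. Let $\Gamma_k$ be the response of round $k$, and put $\nu_k=\min_i\nu_{i,k}$.

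Suppose $\Gamma_k<V_k/(2Z^2)$. An example $i$ attaining $V_k$ then has margin at most $b_i-V_k/2$ throughout the round. Its visits alone give

$$\Gamma_k\ge\frac{\eta\nu_{i,k}}{1+\nu_{i,k}e^{-V_k/2}}\ge\frac\eta2\min\{\nu_k,e^{V_k/2}\}.$$

The function $\frac\eta2e^{V/2}-V/(2Z^2)$ is bounded below. In all cases, (9) therefore yields

$$\Gamma_k\ge\min\{\alpha\psi_k-C_0,\ \eta\nu_k/2\},\qquad\alpha=\frac{\gamma^2}{4Z^2}\le\frac14,$$

where $C_0\ge0$ depends only on $\eta$ and $Z$. By (10) and (11),

$$\psi_{k+1}\le\psi_k-\Gamma_k+h_k,\qquad h_k=A+2\Delta_k/\gamma^2.$$

Choose the constant in Theorem 6 so that $\eta\nu_k/2\ge h_k+1$, and put $B_k=(h_k+1+C_0)/\alpha$. If $\psi_k\ge B_k$, then $\psi_{k+1}\le\psi_k-1$. Otherwise,

$$\psi_{k+1}\le(1-\alpha)\psi_k+C_0+h_k\le B_k-1.$$

Since $B_k$ is nondecreasing, $\psi_k\le B_k$ for all large $k$. Now (11) gives $\Gamma_k\le B_k+A$ and $\Psi_b\le B_k+A$ throughout the round. Finally, (9) gives $V_b\le Z^2(B_k+A)/2\le4(Z/\gamma)^4\Delta_k+C$. This proves Theorem 6.

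## B ESTIMATES FOR ALL ADMISSIBLE SCHEDULES

A statement holds *ultimately* if there is $\rho_0$ such that it holds at all sufficiently late times, for every profile with $\rho_\infty\ge\rho_0$, every $\theta$-schedule, and every initialization. We write $\bar o(1)$ for a quantity whose absolute value is ultimately below any prescribed positive number.

The number $\rho_0$ and the positive constants $c,C$ may depend on the data, $\eta,p,\theta$, and previously fixed parameters. They never depend on the profile, schedule, or initialization.

The condition $\ell'\to0$ gives $\ell(s)=o(s)$ and $N_j(n)=n^{o(1)}$ for rare $j$. It also gives, for every fixed $K$,

$$\sup_{|s'-s|\le K\ell(s)}|\ell(s')-\ell(s)|=o(\ell(s)).\tag{13}$$

### B.1 Lower bounds on margins

Define rounds by $T_{k+1}=\lceil T_ke^{L_k+1}\rceil$, where $s_k=\log T_k$, $\ell_k=\ell(s_k)$, and $L_k=\theta\ell_k$. For rare $j$, condition (2) gives

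$$\rho(s_k)\le F(s_{k+1})-F(s_k+L_k)\le\nu_{j,k}\le F(s_{k+1}+L_{k+1})-F(s_k).$$

For common $i$, it gives $pT_{k+1}-T_k\le\nu_{i,k}\le T_{k+1}$. Using (13), ultimately

$$\log\nu_{j,k}=\ell_k+\bar o(L_k),\qquad\log\nu_{i,k}=s_{k+1}+O(1).\tag{14}$$

Theorem 6 applies with $\Delta_k=(1+\varepsilon)L_k$ for any fixed $\varepsilon>0$, because $e^\ell/\ell$ is large when $\rho$ is large. Hence, ultimately,

$$m_i(n)\ge s-C\ell(s)\quad(i\in\mathcal C),\qquad m_j(n)\ge\Big(1-\frac{4\theta Z^4}{\gamma^4}-\bar o(1)\Big)\ell(s)\quad(j\in\mathcal R).\tag{15}$$

This proves the first assertion of Theorem 1(a). Summing the round responses also gives $\sum_iX_i(n)=O(\log n)$.

### B.2 The leading direction

We show that, for sufficiently large $\rho_\infty$,

$$w_n/\log n\to w^*.\tag{16}$$

Put $a_n=w^*\cdot w_n=\sum_i\xi_im_i(n)$, where $\xi$ is any multiplier. Since $\sum_{i\in\mathcal C}\xi_i=\|w^*\|^2$, (15) gives $a_n\ge(\|w^*\|^2-o(1))\log n$. By feasibility of $w^*$, the increment $a_n-a_{n-1}$ is at least $g_n$ on common steps and at least zero on rare steps.

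By (8), step $k$ increases $\frac12\|w\|^2$ by at most $g_kb+A_0e^{-b}$. Use $b=\log k$ on common steps and $b=\varepsilon\log k$ on rare steps. The sum of $k^{-\varepsilon}$ over rare steps converges, because rare counts are $n^{o(1)}$. Summation by parts gives

$$\begin{aligned}\tfrac12\|w_n\|^2&\le\sum_{k\le n}(a_k-a_{k-1})\log k+C\varepsilon s^2+o(s^2)\\&=sa_n-\sum_{k<n}a_k\log(1+1/k)+C\varepsilon s^2+o(s^2)\\&\le sa_n-\tfrac12\|w^*\|^2s^2+C\varepsilon s^2+o(s^2).\end{aligned}$$

Thus $\frac12\|w_n-sw^*\|^2\le C\varepsilon s^2+o(s^2)$ for every $\varepsilon>0$, proving (16). If $\hat w$ strictly classifies all rare examples, then $w^*=\hat w$. This completes Theorem 1(a).

By (16), examples outside $S$ eventually have margin at least $(1+c)\log n$ if common, and at least $c\log n$ if rare. They are therefore retained and have **finite total response**. In particular, every limit point of $X(n)/\log n$ is a multiplier, so

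$$\liminf_n\frac1{\log n}\sum_{j\in\mathcal R}X_j(n)\ge\lambda.\tag{17}$$

### B.3 Bursts that forget

Suppose the data need replay. A multiplier with zero rare part would make $w^*$ satisfy the KKT conditions for $\hat w$. Since $\hat w$ is infeasible for (3), no such multiplier exists. Compactness gives $\lambda>0$.

Fix $0<\theta'<\theta$. In this subsection only, take $T_{k+1}=\lceil T_ke^{\theta'\ell_k}\rceil$. Immediately after $T_k$, raise every rare count to $\lceil F(s_{k+1}+1)\rceil$. Cycle through the common examples at all other times.

Each burst takes $T_k^{o(1)}$ steps, so the previous count covers the lower bound in (2) until the burst ends. The new count is at most $F(s_k+\theta'\ell_k+3)$. For large $\rho_\infty$, this is therefore a $\theta$-schedule. In particular, the bands are nonempty.

Each burst visits a rare example at most $\exp((1+\bar o(1))\ell_k)$ times. Suppose all rare margins are eventually nonnegative. Apply (9) and (11) to the rare examples alone, with levels $(1+\bar o(1))\ell_k$. The response of the burst is at most $(2/\gamma^2+\bar o(1))\ell_k$. Summing gives

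$$\sum_{j\in\mathcal R}X_j(T_k)\le\Big(\frac2{\gamma^2\theta'}+\bar o(1)\Big)\log T_k.$$

For $\theta'>2/(\gamma^2\lambda)$, this contradicts (17). Theorem 1(b) follows.

### B.4 Two-sided bounds for nondegenerate data

Assume nondegeneracy from now on. We prove that ultimately

$$\|m_S(n)-s\mathbf 1_{\mathcal C}-\ell(s)\mathbf 1_{\mathcal R}\|\le C\ell(s).\tag{18}$$

Use the rounds of B.1, and let $P$ project orthogonally onto the span of the support vectors. Choose $\bar w_k$ in that span with $z_i\cdot\bar w_k=\log\nu_{i,k}$ for $i\in S$. By (14),

$$\bar w_{k+1}-\bar w_k=L_k(w^*+\bar o(1)).$$

Put $q_k=Pw_{T_k}-\bar w_k$ and $q=Pw_{T_{k+1}}-\bar w_k$. Inequality (12) with $r=0$, together with the finite response outside $S$, gives $\|q\|\le\|q_k\|+C$ for late $k$.

By (7), $z_i\cdot q\ge-CL_k$ on $S$. Positivity of $\xi$ then gives

$$w^*\cdot q\ge\sum_{i\in S}\xi_i|z_i\cdot q|-CL_k\ge c\|q\|-CL_k.$$

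Consequently $\|q-L_kw^*\|^2\le\|q\|^2-2cL_k\|q\|+CL_k^2$. Since $q_{k+1}=q-L_kw^*+\bar o(L_k)$, ultimately

$$\|q_{k+1}\|\le\max\{\|q_k\|-cL_k/4,\ CL_k\}.$$

As $L_k$ is nondecreasing, eventually $\|q_k\|\le CL_k$. Movement within the round is $O(L_k)$ by Theorem 6, and (14) now gives (18).

### B.5 Rescaled coordinates

Choose a late time $n_0$, and write $s_0=\log n_0$ and $\ell_0=\ell(s_0)$. Let $L$ be a fixed positive multiple of $\ell_0$. Define

$$\sigma(n)=\frac{\log n-s_0}L,\qquad y(n)=\frac{G^{-1}\big(m_S(n_0)-s_0\mathbf 1_{\mathcal C}-\ell_0\mathbf 1_{\mathcal R}\big)+X_S(n)-X_S(n_0)}L.$$

Both are nondecreasing in each coordinate. On each fixed bounded range of $\sigma$, the finite response outside $S$, (13), and (18) give, as $n_0\to\infty$,

$$m_S(n)=s_0\mathbf 1_{\mathcal C}+\ell_0\mathbf 1_{\mathcal R}+LGy(n)+o(1),\qquad\|\sigma(n)\mathbf 1_{\mathcal C}-Gy(n)\|\le C.\tag{19}$$

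The constant $C$ does not depend on that range.

## C SCALING LIMITS ARE RELAXATION PATHS

Suppose $\Lambda<\Lambda'<\infty$. We claim that ultimately

$$m_j(n)\ge(1-\theta\Lambda')\ell(\log n)\qquad(j\in S\cap\mathcal R).\tag{20}$$

All other examples are retained by Appendix B, so this implies Theorem 2(a).

If the claim fails, there is a sequence of profiles, schedules, and initializations with $\rho_\infty\to\infty$, each violating (20) infinitely often for the same $j$. In the $k$th run, center the coordinates of B.5 at a violating time, with $L=\theta\ell_0$. Choose this time so late that, on $|\sigma|\le k$, (19) holds with error at most one, $|\ell-\ell_0|\le L/k$, and $\log n\ge kL$. We can also arrange that $L\to\infty$ along the sequence.

Interpolate $(\sigma,y)$ linearly, and parametrize it by $\sigma+\sum_iy_i$, shifted so that the violating time is zero. All coordinates are 1-Lipschitz, and one update has parameter length $O(1/L)$. By Arzelà–Ascoli, a subsequence converges locally uniformly to a nondecreasing path $(t,x)$ on $\mathbb R$.

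Its deficit is bounded by (19), and $\delta_j(0)\ge\Lambda'$. Since $x=\xi t-G^{-1}\delta$, the parametrization forces $t$ to have range $\mathbb R$. It remains to check (R1) and (R2), for which compact intervals suffice. Such an interval corresponds to times $n_1\le n\le n_2$ with $\log(n_2/n_1)=O(L)$.

**Rule (R1).** Suppose $\delta_i\le-2\varepsilon$ on the interval.

If $i$ is common, then $m_i(n)\ge\log n+\varepsilon L$ there for large $k$. Its total response is at most $\eta e^{-\varepsilon L}\sum_{n_1\le n\le n_2}1/n=O(L)e^{-\varepsilon L}$.

If $i$ is rare, then $m_i(n)\ge\ell_0+\varepsilon L$. By (2), it receives at most $e^{\ell_0+o(L)}$ visits, so its total response is at most $e^{-\varepsilon L+o(L)}$. In both cases $x_i$ is constant.

**Rule (R2).** Suppose $\delta_i\ge2\varepsilon$ on the interval.

If $i$ is common and the clock increases, then $n_2/n_1\to\infty$. The example receives at least $pn_2-n_1\ge pn_2/2$ visits, all at margins below $\log n_2-\varepsilon L$. Their total response is at least $ce^{\varepsilon L}$.

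If $i$ is rare and the clock increases by more than one, its number of visits is at least

$$F(\log n_2)-F\big(\log n_1+\theta\ell(\log n_1)\big)\ge e^{\ell_0-o(L)}.$$

Each occurs at margin below $\ell_0-\varepsilon L$. Their total response is at least $\exp(\min\{\ell_0,\varepsilon L\}-o(L))$.

Both conclusions are impossible, because the response on a compact parameter interval is $O(L)$. Thus $(t,x)$ is a relaxation path with $\delta_j(0)>\Lambda$, contradicting (4). This proves (20).

## D RELAXATION PATHS ARE REPRODUCED BY SCHEDULES

### D.1 A tracking lemma

Write $\|e\|_G^2=e^\top Ge$. For nondecreasing piecewise linear paths $x,y:[0,1]\to\mathbb R^S$, put $e=y-x$ and define their *defect*

$$\mathcal E=\sum_i\int(Ge)_i^+\,dy_i+\sum_i\int(Ge)_i^-\,dx_i.$$

It measures the movement by which one path increases its lead over the other in the margin being updated.

**Lemma 7.** *For all $B,H,\tau>0$ there is $c_*>0$ such that the following holds. If $\|e(0)\|_G\le B$, every $x_i$ increases by an amount in $[1,H]$, and $\mathcal E\le c_*$, then*

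$$\|e(1)\|_G\le\max\{\tau,\ \|e(0)\|_G-c_*\}.$$

*Proof.* Differentiation gives

$$\tfrac12\|e(1)\|_G^2-\tfrac12\|e(0)\|_G^2=2\mathcal E-J,\qquad J=\sum_i\int|(Ge)_i|\,(dx_i+dy_i).\tag{21}$$

Suppose there are counterexamples with $c_*=1/k$. By (21), $e(1)$ is bounded and $J\to0$. The increments of $y$ are therefore bounded too.

Translate both paths so that $x(0)=0$, and parametrize proportionally to the increase of $\sum_i(x_i+y_i)$. A subsequence converges uniformly, with derivatives converging weak-star in $L^\infty$. The Lipschitz limit has $J=0$ and $\|e(1)\|_G\ge\tau$.

For each $i$, almost everywhere, either $x_i'=y_i'=0$ or $(Ge)_i=0$. A Lipschitz function has derivative zero almost everywhere on its zero set. Hence $e_i'(Ge')_i=0$ almost everywhere. Summing gives $\|e'\|_G=0$, so $e$ is constant. Every $x_i$ increases by at least one, so $J=0$ forces $Ge=0$. This contradicts $\|e(1)\|_G\ge\tau$. □

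### D.2 The schedule

Suppose $\theta\Lambda>1$, allowing $\Lambda=\infty$ for now. Choose a relaxation path, a rare $j_0\in S$, a point $u_*$, and numbers $0<\theta'<\theta''<\theta$ and $\tau>0$ with

$$\theta'\big(\delta_{j_0}(u_*)-Z\tau\big)>1.\tag{22}$$

Since $x=\xi t-G^{-1}\delta$ and $\xi>0$, there are $H_0,H\ge1$ such that a clock increment of $H_0$ increases every $x_i$ by an amount in $[1,H]$.

Use B.5 with $L=\theta'\ell_0$. By (19), there is $B\ge\tau$ that ultimately bounds $\|y(n)\|_G+\sup_u\|G^{-1}\delta(u)\|_G$ whenever $|\sigma(n)|\le1$, for all $\theta$-schedules. Take $c_*$ from Lemma 7 and put $K=\lceil B/c_*\rceil$.

Choose $u_0<\dots<u_K=u_*$ with clock increments $H_0$. Subtracting $t(u_0)(1,\xi)$ from the path leaves $\delta$ unchanged, so assume $t(u_0)=0$.

Fix a small $\varepsilon>0$ with $(1+\varepsilon)\theta'<\theta''$. A further smallness condition appears in D.4. Refine the points $u_0,\dots,u_K$ into finitely many *cells* $[u,u']$, on each of which $t$ and all the sums $\sum_k|G_{ik}|x_k$ increase by at most $\varepsilon/2$. Each $\delta_i$ then varies by at most $\varepsilon$ on a cell.

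The schedule cycles through the common examples until a late time, and then runs consecutive *episodes*. For an episode beginning at $n_0$, define $s_0,\ell_0,L$ as above, and set

$$s(u)=s_0+Lt(u),\qquad\mu(u)=s_0\mathbf 1_{\mathcal C}+\ell_0\mathbf 1_{\mathcal R}+LGx(u).$$

Thus $\mu_i=s(u)-L\delta_i$ for common $i$, and $\mu_j=\ell_0-L\delta_j$ for rare $j$. To *top up* a rare example at $u$ means to visit it until its count is at least $F(s(u)+\theta''\ell_0)$.

An episode first tops up every rare example at $u_0$. It then processes the cells $[u,u']$ in order:

1. Top up at $u$ every rare example outside $S$, and every rare $j\in S$ for which $\delta_j\le0$ somewhere in the cell.
2. For each $i\in S$ with $x_i(u')>x_i(u)$, in turn, make $\lfloor\exp(\mu_i(u)-2\varepsilon L)\rfloor$ consecutive visits to $i$.
3. If $t(u')>t(u)$, resume the common cycle until $\log n\ge s(u')$.

The construction never refers to the iterates.

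### D.3 The counts are admissible

All estimates here hold for large $\rho_\infty$ and a sufficiently late start.

If step 2 visits $i$, rule (R1) gives $\delta_i(u)\ge-\varepsilon$. That batch has at most $e^{s(u)-\varepsilon L}$ visits if $i$ is common, and at most $e^{\ell_0-\varepsilon L}$ if $i$ is rare. Top-ups use $e^{o(s_0)}$ steps, and the number of cells is fixed. Hence

$$s(u)\le\log n\le s(u)+1\quad\text{during steps 1 and 2},$$

and $\log n\le s(u')+1$ during step 3. Each episode multiplies time by at least $e$. Summing over episodes, the common cycle occupies a fraction $1-\bar o(1)$ of every late prefix. This gives $N_i(n)\ge pn$.

For the lower rare bound, consider the moment after step 1 of a cell $[u,u']$. By (R2), the latest top-up instruction for $j$ was at a point $\tilde u$ with $t(u')-t(\tilde u)\le1+\varepsilon$. Therefore

$$N_j\ge F\big(s(u')-(1+\varepsilon)L+\theta''\ell_0\big)\ge F(s(u')+2).$$

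This covers the lower bound in (2) through the end of the next top-up stage, including the opening stage of the next episode. An opening top-up likewise covers step 1 of the first cell.

For the upper rare bound, assume inductively that an episode starts with

$$N_j\le F(s_0+\theta''\ell_0)+\rho(s_0)+1.$$

Step 2 contributes at most $\rho(s_0)$ visits to $j$ in the whole episode. During the cell $[u,u']$, and during the opening stage with $u=u_0$,

$$N_j\le\max\big\{F(s_0+\theta''\ell_0)+\rho(s_0),\ F(s(u)+\theta''\ell_0)\big\}+\rho(s_0)+1.$$

This is at most $F(\log n+\theta''\ell_0+3)\le F(\log n+\theta\ell(\log n))$. At the end of the episode $\log n\ge s_0+1$, so the maximum is at most $F(\log n+\theta''\ell_0)$. That restores the inductive assumption.

We have constructed a $\theta$-schedule, and Appendix B applies to it.

### D.4 The iterates follow the path

Fix any initialization. Common margins tend to infinity by (15). Suppose, for a contradiction, that all rare margins are eventually nonnegative.

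In a late episode, start after the opening top-ups and interpolate $y$ linearly. Build a companion path $\tilde x$ starting at $x(u_0)$. It stays still during actual updates. Immediately after the batch on $i$ in step 2, it moves coordinate $i$ from $x_i(u)$ to $x_i(u')$ while $y$ stays still. Thus $\tilde x=x$ at cell endpoints.

Put $e=y-\tilde x$. By (19), throughout a cell,

$$\big|L(Ge)_i-(m_i-\mu_i(u))\big|\le\varepsilon L+1.\tag{23}$$

Again by (19), the total increase of all coordinates of $\tilde x$ and $y$ in the episode is at most a constant $C_1$ independent of $\varepsilon$. We now bound their defect.

*Movement of $y$.* In each of steps 1–3, a support vector $i$ receives at most $\exp(\mu_i(u)+2\varepsilon L)$ visits:

- In step 1, a visited example has $\mu_i(u)\ge\ell_0-\varepsilon L$. It receives at most $F(s(u)+\theta''\ell_0)-F(s_0+\theta''\ell_0)+1\le e^{\ell_0+\varepsilon L}$ visits.
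- In step 2, the bound holds by definition.
- In step 3, rule (R2) gives $\mu_i(u)\ge s(u)-\varepsilon L$ for common $i$. There are at most $e^{s(u')}\le e^{s(u)+\varepsilon L}$ visits.

An update raises its own margin by at most $\eta Z^2$. Apply (8) with $b=\mu_i(u)+2\varepsilon L$, and use (23). Over any one of these three steps,

$$\int(Ge)_i^+\,dy_i\le\frac{A_0}{L^2}+\Big(3\varepsilon+\frac1L\Big)\int dy_i.$$

*Movement of $\tilde x$.* At a nonnegative margin $m$, an update on $i$ increases $\exp(m)$ by at least $\exp(m)\,g\|z_i\|^2\ge\eta\gamma^2/2$. After its batch in step 2, therefore, $m_i\ge\mu_i(u)-2\varepsilon L-C$. This also holds if the batch is empty, since then $\mu_i(u)-2\varepsilon L<0$. By (23), $(Ge)_i^-\le3\varepsilon+C/L$ while $\tilde x_i$ moves.

The defect of the whole episode is thus at most $3C_1\varepsilon+\bar o(1)$. Choose $\varepsilon<c_*/(6C_1)$, so that the defect is ultimately below $c_*$.

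Initially $\|e\|_G\le B$. Applying Lemma 7 on the $K$ successive pieces gives $\|e\|_G\le\tau$ at the end of the episode. There $|(Ge)_{j_0}|\le Z\tau$, so (19) and (22) give

$$m_{j_0}\le\ell_0-L\big(\delta_{j_0}(u_*)-Z\tau\big)+o(1)<0.$$

This contradiction proves Theorem 2(b).

Comparing Theorem 2(b) with Theorem 1(a) gives $\Lambda\le4Z^4/\gamma^4$. Comparing Theorem 2(a) with Theorem 1(b) gives $\Lambda\ge\gamma^2\lambda/2$. This completes Theorem 2.

## E THE EXPLICIT CONSTANT AND GENERICITY

Under the hypotheses of Proposition 3, write

$$G=\begin{pmatrix}G_0&-h\\-h^\top&Q\end{pmatrix},\qquad h\ge0,\quad Q=\|z_*\|^2.$$

For large $a$, the matrix $I-G_0/a$ has nonnegative entries and spectral radius below one. Its Neumann series shows that $G_0^{-1}$ has nonnegative entries. Put

$$q=Q-h^\top G_0^{-1}h\in(0,Q],\qquad\chi=h^\top G_0^{-1}\mathbf 1.$$

Solving $G\xi=\mathbf 1_{\mathcal C}$ gives $\lambda=\chi/q$.

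**Lower bound.** Start at $(\delta_{\mathcal C},\delta_*)=(0,Q\lambda)$ and make three linear moves.

1. Increase $x_*$ by $\lambda$, reaching $(\lambda h,0)$.
2. Increase $x_{\mathcal C}$ by $\lambda G_0^{-1}h$, reaching $(0,\lambda(Q-q))$.
3. Increase $t$ by one and $x_{\mathcal C}$ by $G_0^{-1}\mathbf 1$, returning to $(0,Q\lambda)$.

Periodic repetition is a relaxation path, so $\Lambda\ge Q\lambda$.

**Upper bound.** Every relaxation path has $\delta\ge0$. Indeed, while $\delta_i<0$, the coordinate $x_i$ is constant, and the signs in $G$ make $\delta_i$ nondecreasing. A negative value would therefore persist backward forever, with $x_i$ constant. This contradicts $x_i=\xi_it+O(1)$.

Consider the bounded function

$$E=\delta_*+h^\top G_0^{-1}\delta_{\mathcal C}=\chi t-qx_*,$$

which satisfies $E\ge\delta_*$. Given $u_2$, rule (R2) supplies $u_1\le u_2$ with $\delta_*(u_1)=0$ and $t(u_2)-t(u_1)\le1$. Let $u_0$ be the first point with clock value $t(u_1)$. The clock is not constant on any neighborhood of $u_0$, so (R2) gives $\delta_{\mathcal C}(u_0)=0$. Hence $\delta_*(u_0)=E(u_0)$.

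Since $\delta_*=h\cdot x_{\mathcal C}-Qx_*$ falls to zero on $[u_0,u_1]$, the coordinate $x_*$ increases there by at least $E(u_0)/Q$. Therefore

$$E(u_2)\le E(u_1)+\chi\le(1-q/Q)E(u_0)+\chi.$$

Taking suprema gives $\sup E\le Q\chi/q=Q\lambda$. This proves (5).

**Planar data.** The set $S$ always contains a common example, because $\sum_{i\in\mathcal C}\xi_i=\|w^*\|^2>0$. If replay is needed, it also contains a rare one. For nondegenerate planar data these are its only members, say $z_1$ and $z_*$. The identity $0=z_*\cdot w^*=\xi_1z_1\cdot z_*+\lambda Q$ gives $z_1\cdot z_*<0$. This completes Proposition 3.

**Genericity.** Outside a null set, every collection of at most $d$ examples is independent. Consistency of $d+1$ tight equations, including a common one, requires a nonzero determinant polynomial to vanish. Hence the support vectors are independent for almost every dataset.

For each candidate set $S$ of size at most $d$ containing a common example, every entry of $G^{-1}\mathbf 1_{\mathcal C}$ is a rational function of the data. By the Neumann series, it is positive when $G$ is positive definite with all off-diagonal entries negative. It therefore vanishes only on a null set. There are finitely many candidate sets, so almost every separable dataset is nondegenerate.
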